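\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\M}{\mathcal{M}}
\newcommand{\Rp}{\mathcal{R}_+}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\UOT}{\mathrm{UOT}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\title{Heat Kernel Optimal Transport:\\ A Short Proof of the Small-Time Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Optimal transport on a manifold becomes much cheaper to approximate when Sinkhorn iterations are run with the heat kernel. Hou\'edry, Legheraba, Buecher and Courty recently proved that the entropic cost built from this kernel tends to the unregularized cost in small time, for balanced and unbalanced transport alike. We prove their theorem in full generality in about a page. Of the results used in the original proof, we keep only Varadhan's formula. The upper bound comes from cutting a plan into strips and replacing each strip by the normalized product of its own marginals. The lower bound comes from one scalar inequality. No minimizer, weak compactness, lower semicontinuity or duality is involved, and the balanced case needs no separate treatment.
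\end{abstract}

\section{Introduction}

\paragraph{Heat kernel OT.}
Entropic regularization reduces optimal transport (OT) to repeated applications of a Gibbs kernel \cite{cuturi}. The same holds for unbalanced OT (UOT), in which the marginal constraints are relaxed into penalties \cite{lms,chizat}. On a manifold, Solomon et al.\ \cite{solomon} proposed to apply the heat kernel instead. This changes the ground cost, which now depends on the regularization parameter and takes negative values near the diagonal. Hou\'edry et al.\ \cite[Theorem 3.1]{shot} showed that the correct limit is nevertheless recovered, for arbitrary finite measures on any compact connected manifold. Their proof combines a block approximation with a compactness argument for the regularized minimizers.

\paragraph{Vanishing regularization.}
For balanced transport, limits of this kind go back to Mikami \cite{mikami} and L\'eonard \cite{leonard}. The block approximation is due to Carlier et al.\ \cite{cdps}; see also \cite[Section 5]{nutz}. Eckstein and Nutz \cite{en} gave a short alternative based on quantization and so-called shadows, and rates appear in \cite{cpt,en}. For unbalanced transport, the discrete case is analyzed in \cite{npt}, and convergence for a fixed continuous cost on compact spaces is contained in a theorem of Pardini and Papagiannouli \cite[Theorem 3.6]{pp}. Quoting one of these convergence theorems would only move the work elsewhere, so we use none of them.

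\paragraph{Contributions.}
The main theorem is that of \cite{shot}. What we contribute is a simpler proof.
\begin{itemize}
\item We replace the compactness argument by an inequality between the two objectives that holds for every plan. The existence theory for both problems then becomes unnecessary.
\item We replace the block approximation of \cite{shot} by a one-sided construction that keeps the marginals of the plan. The marginal penalties are unchanged by it, so one argument covers the balanced and unbalanced cases.
\item As a by-product, the same inequalities give an error bound that is uniform over measures of bounded mass.
\end{itemize}

\section{Background}

Throughout, $\M$ is a compact connected Riemannian manifold without boundary, with geodesic distance $d$. We write $\Rp(X)$ for the finite positive Radon measures on a compact space $X$, and $m(\mu)$ for the total mass of $\mu$. A \emph{plan} is an element $\pi\in\Rp(\M^2)$, and $\pi^1,\pi^2$ are its marginals.

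Let $\varphi(s)=s\log s-s+1\ge0$, with $0\log0=0$. If $\mu$ has density $\rho$ with respect to $\nu$, the Kullback--Leibler divergence is
\begin{equation}\label{eq:kl}
\KL(\mu\mid\nu)=\int\varphi(\rho)\dd\nu=\int\log\rho\dd\mu-m(\mu)+m(\nu).
\end{equation}
If there is no such density, it is $+\infty$.

\begin{definition}[Entropic unbalanced OT]
Given $P,Q\in\Rp(\M)$, a continuous cost $C:\M^2\to\mathbb{R}$, and weights $\lambda\ge0$ and $\tau\in(0,+\infty]$, set
\[
\UOT^\tau_{C,\lambda}(P,Q)=\inf_{\pi\in\Rp(\M^2)}\Big\{\int C\dd\pi+\tau\big(\KL(\pi^1\mid P)+\KL(\pi^2\mid Q)\big)+\lambda\,\KL(\pi\mid P\otimes Q)\Big\}.
\]
For $\lambda=0$ the last term is omitted, and we write $\UOT^\tau_C$. For $\tau=+\infty$, the \emph{balanced} case, the middle term is $0$ if $(\pi^1,\pi^2)=(P,Q)$ and $+\infty$ otherwise.
\end{definition}

\paragraph{Heat kernel cost.}
Let $\mathcal{H}_t$ be the heat kernel of $\partial_tu=\Delta u$ on $\M$, a smooth positive function on $\M^2$. For $\eps>0$, put
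\[
\widehat C_\eps=-\eps\log\mathcal{H}_{\eps/4},
\qquad
\omega_\eps=\max_{\M^2}\big|\widehat C_\eps-d^2\big|.
\]

\begin{theorem}[Varadhan's formula {\cite{varadhan}, \cite[Theorem 5.2.1]{hsu}}]\label{thm:varadhan}
As $t\to0$, the function $-4t\log\mathcal{H}_t$ tends to $d^2$ uniformly on $\M^2$. Equivalently, $\omega_\eps\to0$ as $\eps\to0$.
\end{theorem}

\section{Heat Kernel Optimal Transport}

\subsection{Theoretical framework}

\paragraph{The small-time limit.}
Here is the result to be proved.

\begin{theorem}[{\cite[Theorem 3.1]{shot}}]\label{thm:main}
Let $\tau\in(0,+\infty]$ and $P,Q\in\Rp(\M)$. Then
\[
\lim_{\eps\to0}\UOT^\tau_{\widehat C_\eps,\eps/4}(P,Q)=\UOT^\tau_{d^2}(P,Q).
\]
\end{theorem}

Zero measures are allowed. So is the balanced case with unequal masses, where both sides are $+\infty$. Appendix~\ref{app:main} contains the whole proof. Beyond basic measure theory it uses only Theorem~\ref{thm:varadhan}, which is also the starting point of \cite{shot}. Some such input is unavoidable: for two unit point masses and $\tau=+\infty$, Theorem~\ref{thm:main} is exactly the pointwise form of Varadhan's formula.

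There are two obstacles. The first is that a good plan may have infinite entropy with respect to $P\otimes Q$. On a thin strip $A\times\M$, however, the cost $d(x,y)^2$ is almost a function of $y$ alone. We may therefore make $x$ and $y$ independent within each strip at almost no cost, and this makes the entropy finite. The second obstacle is that changing the cost perturbs the objective by up to $\omega_\eps m(\pi)$, while the mass $m(\pi)$ is unconstrained when $\tau<+\infty$. But the mass is bounded by an affine function of the objective itself, so this error can be absorbed.

\paragraph{A uniform bound.}
Keeping track of the constants gives the following complement, which plays no part in the proof of Theorem~\ref{thm:main}. It is derived in Appendix~\ref{app:rate}.

\begin{proposition}\label{prop:rate}
Let $\tau\in(0,+\infty]$ and $R>0$. There is a constant $c=c(\M,\tau,R)$ such that
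\[
\Big|\UOT^\tau_{\widehat C_\eps,\eps/4}(P,Q)-\UOT^\tau_{d^2}(P,Q)\Big|\le c\,\big(\omega_\eps+\eps\log(1/\eps)\big)
\]
whenever $0<\eps\le1/2$, $\omega_\eps<\tau$ and $m(P),m(Q)\le R$, with $m(P)=m(Q)$ if $\tau=+\infty$.
\end{proposition}

\subsection{Comparison with earlier proofs}

\paragraph{Upper bound.}
The blocks in \cite[Lemma A.2]{shot} are multiples of restrictions of $P\otimes Q$. They alter the marginals of an unbalanced plan. The new marginal densities must then be computed and compared with the old ones by Jensen's inequality, and both the total mass and the balanced constraint need their own verification. Building the approximation from the plan's own marginals removes all of these steps.

The construction has clear ancestors. Replacing a plan locally by products is the idea behind \cite{cdps}. Discretizing only one of two marginals is done in \cite[Theorem 3.3]{en}, and our plan can be read as an explicit version of the double shadow used there. Finite sums of products are also the factored couplings of \cite{forrow}, whose approximation error is studied in \cite{sc}. The short convergence proof of \cite[Proposition 3.1]{en}, which treats balanced transport with a fixed cost, relies on optimal couplings, disintegration, the data processing inequality and continuity of the cost under Wasserstein convergence. The explicit formula lets us do without these tools.

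\paragraph{Lower bound.}
The argument of \cite{shot} quotes an existence theorem from \cite{lms} and establishes another for the regularized problem. It then bounds the masses of the regularized minimizers, extracts a limit by Prokhorov's theorem, and concludes by lower semicontinuity of $\KL$. Two further existence results are quoted for the balanced case. All of this is replaced by inequality \eqref{eq:lower} below. That an entropy penalty controls mass is standard \cite{lms}, and \cite{shot} uses this fact to obtain compactness. We use it in linear form to compare the two objectives directly.

\section{Discussion and Future Work}

The proof uses the entropic weight $\eps/4$ only through the fact that it is positive and tends to zero. In particular it also covers the weight $\eps$, for which the Gibbs kernel $e^{-\widehat C_\eps/\eps}$ is exactly $\mathcal{H}_{\eps/4}$. Likewise, $\widehat C_\eps$ may be replaced by any continuous costs that converge uniformly to $d^2$. The truncated heat kernels used in computations need not be positive, so they are not covered. It would be useful to know how fast the truncation degree must grow as $\eps\to0$ for the same limit to hold.

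\begin{thebibliography}{99}

\bibitem{cdps} G.~Carlier, V.~Duval, G.~Peyr\'e and B.~Schmitzer. Convergence of entropic schemes for optimal transport and gradient flows. \emph{SIAM J. Math. Anal.} 49, 2017.

\bibitem{cpt} G.~Carlier, P.~Pegon and L.~Tamanini. Convergence rate of general entropic optimal transport costs. \emph{Calc. Var. Partial Differential Equations} 62, 2023.

\bibitem{chizat} L.~Chizat, G.~Peyr\'e, B.~Schmitzer and F.-X.~Vialard. Scaling algorithms for unbalanced optimal transport problems. \emph{Math. Comp.} 87, 2018.

\bibitem{cuturi} M.~Cuturi. Sinkhorn distances: lightspeed computation of optimal transport. \emph{NeurIPS}, 2013.

\bibitem{en} S.~Eckstein and M.~Nutz. Convergence rates for regularized optimal transport via quantization. \emph{Math. Oper. Res.} 49, 2024. arXiv:2208.14391.

\bibitem{forrow} A.~Forrow, J.-C.~H\"utter, M.~Nitzan, P.~Rigollet, G.~Schiebinger and J.~Weed. Statistical optimal transport via factored couplings. \emph{AISTATS}, 2019.

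\bibitem{shot} P.~Hou\'edry, I.~Legheraba, L.~Buecher and N.~Courty. Spherical harmonic optimal transport: application to climate models comparisons. arXiv:2605.18389, 2026.

\bibitem{hsu} E.~P.~Hsu. \emph{Stochastic Analysis on Manifolds}. Graduate Studies in Mathematics 38, AMS, 2002.

\bibitem{leonard} C.~L\'eonard. From the Schr\"odinger problem to the Monge--Kantorovich problem. \emph{J. Funct. Anal.} 262, 2012.

\bibitem{lms} M.~Liero, A.~Mielke and G.~Savar\'e. Optimal entropy-transport problems and a new Hellinger--Kantorovich distance between positive measures. \emph{Invent. Math.} 211, 2018.

\bibitem{mikami} T.~Mikami. Monge's problem with a quadratic cost by the zero-noise limit of $h$-path processes. \emph{Probab. Theory Related Fields} 129, 2004.

\bibitem{npt} L.~Nenna, P.~Pegon and L.~Tocquec. Convergence rates for regularized unbalanced optimal transport: the discrete case. arXiv:2507.07917, 2025.

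\bibitem{nutz} M.~Nutz. \emph{Introduction to Entropic Optimal Transport}. Lecture notes, Columbia University, 2021.

\bibitem{pp} E.~Pardini and K.~Papagiannouli. Structured matching via cost-regularized unbalanced optimal transport. arXiv:2511.19075, 2025.

\bibitem{sc} M.~Scetbon and M.~Cuturi. Low-rank optimal transport: approximation, statistics and debiasing. \emph{NeurIPS}, 2022. arXiv:2205.12365.

\bibitem{solomon} J.~Solomon, F.~de~Goes, G.~Peyr\'e, M.~Cuturi, A.~Butscher, A.~Nguyen, T.~Du and L.~Guibas. Convolutional Wasserstein distances: efficient optimal transportation on geometric domains. \emph{ACM Trans. Graph.} 34, 2015.

\bibitem{varadhan} S.~R.~S.~Varadhan. On the behavior of the fundamental solution of the heat equation with variable coefficients. \emph{Comm. Pure Appl. Math.} 20, 1967.

\end{thebibliography}

\appendix

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

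Fix $P$, $Q$ and $\tau$. Let $L=2\operatorname{diam}(\M)$, so that $x\mapsto d(x,y)^2$ is $L$-Lipschitz for every $y$.

\begin{lemma}[Strip approximation]\label{lem:strip}
Let $\pi$ be a plan with $\KL(\pi^1\mid P)$ and $\KL(\pi^2\mid Q)$ finite, and let $r>0$. There is a plan $\gamma$ with the same marginals as $\pi$ such that
\[
\int d^2\dd\gamma\le\int d^2\dd\pi+Lr\,m(\pi)
\qquad\text{and}\qquad
\KL(\gamma\mid P\otimes Q)<+\infty.
\]
\end{lemma}

\begin{proof}
Split $\M$ into finitely many disjoint Borel sets $A_i$ of diameter at most $r$. Let $\pi_i$ be the restriction of $\pi$ to the strip $A_i\times\M$, and let $m_i$ be its mass. Discard the indices with $m_i=0$, and set
\[
\gamma_i=\frac{\pi_i^1\otimes\pi_i^2}{m_i},\qquad\gamma=\sum_i\gamma_i.
\]
Each $\gamma_i$ has the same marginals as $\pi_i$ and is carried by the same strip. Hence $\gamma$ has the same marginals as $\pi$.

\emph{Cost.} Let $g_i(y)=d(A_i,y)^2$. On the $i$-th strip, $g_i(y)\le d(x,y)^2\le g_i(y)+Lr$. Therefore
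\[
\int d^2\dd\gamma_i\le\int g_i\dd\pi_i^2+Lr\,m_i\le\int d^2\dd\pi_i+Lr\,m_i,
\]
and we sum over $i$.

\emph{Entropy.} Write $\pi^1=pP$ and $\pi^2=qQ$. By hypothesis, $\log p\in L^1(\pi^1)$ and $\log q\in L^1(\pi^2)$. The strips are disjoint and $\gamma_i\le\pi^1\otimes\pi^2/m_i$, so $\gamma$ has a density $\rho$ with respect to $P\otimes Q$ satisfying $\rho(x,y)\le p(x)q(y)/m_i$ on the $i$-th strip. Take logarithms and integrate against $\gamma$, whose marginals are $\pi^1$ and $\pi^2$:
\begin{equation}\label{eq:entropy}
\int\log\rho\dd\gamma\le\int\log p\dd\pi^1+\int\log q\dd\pi^2-\sum_im_i\log m_i<+\infty.
\end{equation}
By \eqref{eq:kl}, $\KL(\gamma\mid P\otimes Q)$ is finite.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The two objectives are
\begin{align*}
F(\pi)&=\int d^2\dd\pi+\tau\big(\KL(\pi^1\mid P)+\KL(\pi^2\mid Q)\big),\\
F_\eps(\pi)&=F(\pi)+\int(\widehat C_\eps-d^2)\dd\pi+\frac\eps4\,\KL(\pi\mid P\otimes Q).
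\end{align*}
The integral in the second line is at most $\omega_\eps m(\pi)$ in absolute value, and $\omega_\eps\to0$ by Theorem~\ref{thm:varadhan}. With $U=\inf F$ and $U_\eps=\inf F_\eps$, we must show that $U_\eps\to U$.

\medskip
\textit{Step 1: Upper bound.}
We may assume $U<+\infty$ in this step. Take any plan $\pi$ with $F(\pi)<+\infty$ and any $r>0$. The plan $\gamma$ of Lemma~\ref{lem:strip} has the same mass and the same marginal penalties as $\pi$, so
\begin{equation}\label{eq:upper}
U_\eps\le F_\eps(\gamma)\le F(\pi)+(Lr+\omega_\eps)\,m(\pi)+\frac\eps4\,\KL(\gamma\mid P\otimes Q).
\end{equation}
Let $\eps\to0$, then $r\to0$, and then take the infimum over $\pi$. This gives $\limsup_{\eps\to0}U_\eps\le U$.

\medskip
\textit{Step 2: Lower bound.}
The minimum of $\varphi(s)-s$ is $1-e$, attained at $s=e$. Thus $s\le\varphi(s)+2$ for all $s\ge0$. If $F(\pi)<+\infty$, we substitute $s=\mathrm{d}\pi^1/\mathrm{d}P$ and integrate against $P$:
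\begin{equation}\label{eq:mass}
m(\pi)\le\KL(\pi^1\mid P)+2m(P)\le\frac{F(\pi)}{\tau}+2m(P).
\end{equation}
For $\tau=+\infty$ this holds with $1/\tau=0$, since then $\pi^1=P$. Hence, as soon as $\omega_\eps<\tau$,
\begin{equation}\label{eq:lower}
F_\eps(\pi)\ge F(\pi)-\omega_\eps m(\pi)\ge\Big(1-\frac{\omega_\eps}{\tau}\Big)F(\pi)-2\omega_\eps m(P).
\end{equation}
If $F(\pi)=+\infty$, all three expressions in \eqref{eq:lower} equal $+\infty$, so \eqref{eq:lower} holds for every plan. Taking infima gives $U_\eps\ge(1-\omega_\eps/\tau)\,U-2\omega_\eps m(P)$, and therefore $\liminf_{\eps\to0}U_\eps\ge U$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:rate}}\label{app:rate}

\begin{proof}
We keep the notation above. Implied constants depend only on $\M$, $\tau$ and $R$. Testing $F$ on the zero plan if $\tau<+\infty$, and on any coupling of $P$ and $Q$ otherwise, shows that $U=O(1)$. Step 2 then gives $U_\eps\ge U-O(\omega_\eps)$.

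For the other direction, choose $\pi$ with $F(\pi)\le U+\eps$. Its two marginal divergences are $O(1)$, and so is its mass, by \eqref{eq:mass}. By \eqref{eq:kl}, the two integrals on the right of \eqref{eq:entropy} are $O(1)$ as well. Apply the construction of Lemma~\ref{lem:strip} with $r=\eps$, using $N=O(\eps^{-\dim\M})$ sets $A_i$. The inequality $\varphi(Nm_i)\ge0$ implies $-m_i\log m_i\le m_i\log N+1/N$, so
\[
-\sum_im_i\log m_i\le m(\pi)\log N+1.
\]
Hence $\KL(\gamma\mid P\otimes Q)=O(\log(1/\eps))$ by \eqref{eq:kl} and \eqref{eq:entropy}. Finally, \eqref{eq:upper} yields $U_\eps\le U+O\big(\omega_\eps+\eps\log(1/\eps)\big)$.
\end{proof}

\end{document}
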